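\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Many-Broadcast Channels with Limited Listening:\\ A Two-Fifths Law in the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a many-broadcast channel the number of users grows with the blocklength $n$. Grouped superposition coding achieves its capacity, but has every user listen to all $n$ symbols to obtain a few bits. This paper studies the price of listening less in the Gaussian case. Each user reads a predetermined set of at most $q$ symbols and must decode with error probability at most $\epsilon$, where $\log q\ll\log(1/\epsilon)\ll q$. The messages have bounded length, and their load is spread over an interval of channel gains with a positive Lipschitz density. It is shown that, however the listening sets overlap, every code needs a power that exceeds the value given by the capacity formula by at least $(K-o(1))(\log(1/\epsilon)/q)^{2/5}$, with an explicit $K$. A staggered form of grouped superposition coding attains this bound, constant included, when $n\gg q\,(q/\log(1/\epsilon))^{1/5}$.
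\end{abstract}

\section{Introduction}
A transmitter that serves a very large number of devices, with a few bits for each, can be efficient only by coding across devices. Chen, Chen and Guo~\cite{CCG} modeled this situation by the many-broadcast channel, in which the number of users $k_n$ may be proportional to the blocklength $n$. They observed that time sharing fails for $k_n=n$, because it leaves each user a single symbol. They then showed that grouped superposition coding attains the message length capacity of a Gaussian many-broadcast channel. In that scheme each user listens to the entire block.

For a battery-powered device, the time spent listening is itself a cost, and these two schemes lie at opposite extremes of it. We ask how far the result of~\cite{CCG} can be improved in this respect. Suppose that each user may read only $q$ predetermined symbols and must have error probability at most $\epsilon$. How much power is needed beyond that given by the capacity formula?

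If all users have the same noise level, one can cut the block into pieces of length $q$ and use a point-to-point code on each. The excess power is then $O(\sqrt{\log(1/\epsilon)/q})$. The answer is different when the noise levels fill an interval, as in the numerical example of~\cite{CCG}. For a regular population (Definition~\ref{def:regular}), for $\log q\ll\log(1/\epsilon)\ll q$, and for $n\gg q\,(q/\log(1/\epsilon))^{1/5}$, we prove that the least excess power over all codes is
\begin{align}
(K+o(1))\left(\frac{\log(1/\epsilon)}{q}\right)^{2/5},
\end{align}
where $K$ is given in \eqref{eq:K}. The lower bound holds for every $n\ge q$.

The closest earlier formulation is that of Trillingsgaard and Popovski~\cite{TP}, who studied the tradeoff between frame duration and receiver on-time. They assume equal noise levels, and their lower bound applies to protocols made of separately coded packets, each of which must be received in full. Locality has also been studied for point-to-point codes~\cite{MCW} and for index codes~\cite{NKLD}. Without a listening constraint, Gorce et al.~\cite{GMAK} evaluated superposition coding for a dense population at finite blocklength. For two receivers, Tan~\cite{Tan} recently found the exact second-order region, whose scale is $n^{-1/2}$, as for one receiver~\cite{PPV}. We know of no earlier converse that gives the cost of limited listening for arbitrary Gaussian broadcast codes.

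Several of our tools come from earlier work. Grouping is from~\cite{CCG}, and spherical superposition codebooks are used in~\cite{TSSD,Tan}. Our converse starts from the estimation-theoretic proof~\cite{GWSV} of Bergmans' converse~\cite{Bergmans}. Conditioning on an auxiliary Gaussian observation, so as to exploit a small entropy deficit, is also central to~\cite{Tan}. A change of measure confined to the symbols that matter to one decoder goes back to Pinsker~\cite{Pinsker}. The new ingredients are the staggering of the layers, a weighting argument that handles arbitrary listening sets, and a comparison showing that the two kinds of loss described in Section~\ref{sec:main} must add.

Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} states the two bounds, describes the scheme and works out an example. Section~\ref{sec:end} lists what remains open. The Appendix contains the converse and the random coding analysis.

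\section{Notations and Definitions}
\label{sec:def}
Logarithms are natural and $x^+=\max\{x,0\}$. In each symbol interval, user $j\in\{1,\dots,k_n\}$ observes the input plus Gaussian noise of variance $\sigma_{n,j}^2$, independently over time. We call $t_j=\sigma_{n,j}^{-2}$ the \emph{gain} of the user and order the users so that $t_1\le\dots\le t_{k_n}$, which reverses the order of~\cite{CCG}. The messages $W_j$ are independent and uniform on sets of size $M_j\ge2$, and $W=(W_1,\dots,W_{k_n})$.

\begin{definition}[Code with limited listening]
An $(n,q,\epsilon,\gamma)$ code consists of
\begin{enumerate}
\item an encoder that maps each value of $W$ to some $x\in\mathbb R^n$ with $\sum_i x_i^2\le n\gamma$;
\item listening sets $S_j\subseteq\{1,\dots,n\}$ with $|S_j|\le q$;
\item for each $j$, a decoder that recovers $W_j$ from the outputs of user $j$ in $S_j$ with error probability at most $\epsilon$.
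\end{enumerate}
For given gains and message sizes, $\gamma^*(n,q,\epsilon)$ is the infimum of the $\gamma$ for which such a code exists.
\end{definition}

For $q=n$ this is the many-broadcast code of~\cite{CCG}. We describe the population by its cumulative rate
\begin{align}
R_n(t)=\frac1n\sum_{j:\,t_j\le t}\log M_j .
\end{align}

\begin{definition}[Regular population]
\label{def:regular}
The triangular array $(t_j,M_j)$ is regular if there are $0<a<b$ and a strictly positive Lipschitz function $r$ on $[a,b]$ such that all gains lie in $[a,b]$ and $\sup_t|R_n(t)-R(t)|=O(1/n)$. Here $R(t)=\int_0^t r(s)\dd s$, with $r=0$ outside $[a,b]$.
\end{definition}

Regularity implies $\max_j\log M_j=O(1)$ and $k_n=\Theta(n)$.

For a bounded nondecreasing function $F$ that vanishes near $0$, let
\begin{align}
\Gamma[F]=\int_0^\infty\big(e^{2F(t)}-1\big)t^{-2}\dd t .
\end{align}
Suppose that $F$ is a staircase with steps $\rho_i$ at points $\tau_1\le\tau_2\le\cdots$, and define layer powers $\pi_i$ by the superposition equations
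\begin{align}
\label{eq:sup}
\rho_i=\frac12\log\left(1+\frac{\pi_i}{1/\tau_i+\sum_{i'>i}\pi_{i'}}\right).
\end{align}
Backward induction gives $\sum_i\pi_i=\Gamma[F]$. Hence $\gamma_n=\Gamma[R_n]$ is the power at which the lengths $\log M_j$ lie on the boundary of the superposition region. We call $\gamma^*-\gamma_n$ the \emph{excess power}.

In the limit, the power spent on users of gain above $t$ is $P(t)=\Gamma[(R-R(t))^+]$. Put $\nu(t)=1+tP(t)$ and $w(t)=e^{2R(t)}/t^2$. Directly from the definitions,
\begin{align}
\label{eq:ident}
\int_t^\infty w(s)\dd s=t\,w(t)\nu(t),\qquad P'(t)=-\frac{2r(t)\nu(t)}{t}\quad(a<t<b).
\end{align}
The constant in our results is
\begin{align}
\label{eq:K}
K=\frac56\int_a^b w(t)h(t)^2\dd t,\qquad\text{where}\quad h(t)=\Big(6\,t\,r(t)\sqrt{\nu(t)}\Big)^{2/5}.
\end{align}
Finally, $q\le n$ and $\epsilon$ depend on $n$. We write $\Lambda=\log(1/\epsilon)$ and $\delta=(\Lambda/q)^{1/5}$, and we assume that
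\begin{align}
\label{eq:regime}
q\to\infty,\qquad \Lambda/\log q\to\infty,\qquad \delta\to0 .
\end{align}
In particular, $1/n\le1/q\le\delta^5$ for large $n$.

\section{Main Results}
\label{sec:main}
The exponent has an informal explanation. If a symbol carries $L$ layers, a user collects energy of order $q/L$ from its own layer. It therefore needs a relative power margin of order $\sqrt{L\Lambda/q}$. On the other hand, $L$ layers replace $R$ by a staircase. If different symbols use suitably shifted staircases, the first-order effect of this replacement cancels, and the convexity of $\Gamma$ leaves a loss of order $L^{-2}$. The two losses balance when $L$ is of order $1/\delta$.

\subsection{A Lower Bound for All Codes}
\begin{theorem}
\label{thm:conv}
For a regular population and under \eqref{eq:regime},
\begin{align}
\gamma^*(n,q,\epsilon)\ge\gamma_n+(K-o(1))\,(\Lambda/q)^{2/5}.
\end{align}
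\end{theorem}

A general code has no layers, and its listening sets may overlap in any pattern. The proof, given in the Appendix, finds a substitute for the layers in the increments of a conditional mean of the codeword. It shrinks each increment by as much as the users concerned can tolerate. A symbol with many small increments can be shrunk substantially, which shows that power was wasted on margins. A symbol with a few large increments pays the convexity loss instead.

\subsection{Staggered Grouping}
\begin{theorem}
\label{thm:ach}
For a regular population, suppose that \eqref{eq:regime} holds and that $n\delta/q\to\infty$. Then
\begin{align}
\gamma^*(n,q,\epsilon)=\gamma_n+(K+o(1))\,(\Lambda/q)^{2/5},
\end{align}
and this is attained with listening sets that are intervals.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:conv}, only the upper bound is needed. Fix $\xi>0$. Form $B=\lceil n/q\rceil$ sub-blocks of length $q'=\lfloor n/B\rfloor\le q$, and send zero on any remaining symbols. By assumption $B\delta\to\infty$, so $q'/q\to1$.

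Let $\phi(t)=\int_a^t r/h$ and $L=\lceil\phi(b)/\delta\rceil$. Put $Q(x)=R(\phi^{-1}(x\phi(b)/L))$ on $[0,L]$, and extend $Q$ continuously by constants. For $0<x<L$,
\begin{align}
\label{eq:Qp}
Q'(x)=(1+O(\delta))\,\delta\,h\big(R^{-1}(Q(x))\big).
\end{align}
For $1\le i<(L+1)B$ let $\rho_i=Q(i/B)-Q(i/B-1)$. Define $a=\tau_1<\dots<\tau_{(L+1)B}=b$ by
\begin{align}
\label{eq:tau}
R(\tau_{i+1})-R(\tau_i)=\rho_i/B .
\end{align}
Group $i$ consists of the users with gain in $[\tau_i,\tau_{i+1})$, the last interval being closed. By regularity, its messages total $q'\rho_i+O(1)$ nats. \emph{Group $i$ is sent as one layer of sub-block $i\bmod B$}, and its users listen only to that sub-block. A sub-block has at most $L+1$ layers.

Let $F_\beta$ be the staircase with steps $\rho_i$ at $\tau_i$ for $i\equiv\beta\pmod B$. The sums defining $F_\beta$ telescope. Thus $F_\beta=R$ outside $[a,b)$, and for $t\in[\tau_i,\tau_{i+1})$ the $B$ values $F_\beta(t)$ are $Q((i-l)/B)$, $0\le l<B$, in some order. Their mean is $R(\tau_{i+1})=R(t)+O(\delta/B)$, and each of them is $R(t)+O(\delta)$. By \eqref{eq:Qp}, their variance is at most $(1+O(\delta))\delta^2h(t)^2/12$. Likewise $\rho_i\le(1+O(\delta))\delta h(\tau_i)$, with equality for $B\le i\le LB$.

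Add a margin to each layer by setting
\begin{align}
\label{eq:margin}
\tilde\rho_i=\rho_i+(2+\xi)\,\delta^3\sqrt{h(\tau_i)/\nu(\tau_i)},
\end{align}
and let $\tilde F_\beta=F_\beta+O(\delta^2)$ be the corresponding staircases. Part B of the Appendix shows that, for large $n$, sub-block $\beta$ can serve each of its users with error probability at most $\epsilon$ using codewords of energy $q'\Gamma[\tilde F_\beta]$. Expanding $e^{2(\tilde F_\beta-R)}$ to second order and averaging over $\beta$ gives
\begin{align}
\frac1B\sum_\beta\Gamma[\tilde F_\beta]-\Gamma[R]
\le\frac{\delta^2}{6}\int_a^b wh^2+\frac2B\sum_i(\tilde\rho_i-\rho_i)\int_{\tau_i}^\infty w+O(\delta/B+\delta^3).
\end{align}
The indices outside $[B,LB]$ contribute $O(\delta^3)$ to the second term. For the others, \eqref{eq:tau} gives $1/B=(1+O(\delta))(\tau_{i+1}-\tau_i)r(\tau_i)/(\delta h(\tau_i))$. By \eqref{eq:ident} and \eqref{eq:K}, the second term is therefore
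\begin{align}
(4+2\xi+o(1))\,\delta^2\int_a^b w\,\frac{t\,r\sqrt\nu}{\sqrt h}\dd t=\frac{4+2\xi+o(1)}{6}\,\delta^2\int_a^b wh^2 .
\end{align}
Since $\delta/B=o(\delta^2)$, $\Gamma[R]=\gamma_n+O(1/n)$ and $\xi$ is arbitrary, the theorem follows.
\end{IEEEproof}

In the regime of Theorem~\ref{thm:ach}, the listening time and the least excess power $\Delta$ are thus related by $q\sim(K/\Delta)^{5/2}\log(1/\epsilon)$. In the scheme above, four fifths of the excess power go to margins and one fifth to the staircases.

As a numerical example, take the noise variances $2^{j/k_n}$, $1\le j\le k_n$, from~\cite{CCG}, and send one bit to each of $k_n=\lfloor n/2\rfloor$ users. Then $[a,b]=[1/2,1]$, $r(t)=1/(2t)$ and $\nu(t)=1-\log t$. Hence $\gamma_n=2\log2+O(1/n)$ and
\begin{align}
K=\frac{25}{21}\,3^{4/5}\Big[(1+\log2)^{7/5}-1\Big]\approx3.13 .
\end{align}
The uniform-power example of~\cite{CCG} is also regular once the partial sums of its message lengths are rounded to whole bits.

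\section{Concluding Remarks}
\label{sec:end}
For regular Gaussian populations in the regime of Theorem~\ref{thm:ach}, the cost of limited listening has been determined up to a factor $1+o(1)$. The result is asymptotic, and we make no claim about its accuracy at practical values of $q$. Theorem~\ref{thm:conv} is not claimed to be tight when $n\delta/q$ stays bounded. Error probabilities that are only polynomially small in $q$ are not covered. Remark~\ref{rem:adapt} extends the converse to a limited form of adaptive listening. Whether unrestricted adaptivity changes the exponent $2/5$ is open.

\section*{Appendix: Proofs}
\subsection{Converse}
Products, quotients and scalar functions of vectors are taken coordinatewise. For a random vector $x\in\mathbb R^n$, write $\A[x]=\frac1n\sum_i\E x_i$ and $\|x\|^2=\A[x^2]$. We begin with two lemmas.

\begin{lemma}
\label{lem:weights}
Let $v\in\mathbb R^n$ and $\theta,\xi>0$, and let $S_j\subseteq\{1,\dots,n\}$ be finitely many sets of size at most $q$. There are integers $z_j\ge0$ such that the weights $\mu_i=\xi+\xi^2\sum_{j:\,i\in S_j}z_j$ satisfy
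\begin{gather}
\sum_{i\in S_j}v_i^2/\mu_i^2\le(1+\xi)\theta q\quad\text{for all }j,\label{eq:w1}\\
\theta\sum_i(\mu_i-\xi)\le\theta q\xi^2\sum_jz_j\le(1+\xi)\sum_iv_i^2/\mu_i .\label{eq:w2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $z$ be the lexicographically first minimizer of $\sum_iv_i^2/\mu_i+\theta q\xi^2\sum_jz_j$. Comparing with $z_j+1$ gives $\sum_{i\in S_j}v_i^2/(\mu_i(\mu_i+\xi^2))\le\theta q$. Since $\mu_i+\xi^2\le(1+\xi)\mu_i$, this implies \eqref{eq:w1}. If $z_j\ge1$, comparing with $z_j-1$ similarly gives $\theta q\le(1+\xi)\sum_{i\in S_j}v_i^2/\mu_i^2$. Multiply by $\xi^2z_j$ and sum over $j$ to obtain the second inequality in \eqref{eq:w2}. The first follows from $|S_j|\le q$.
\end{IEEEproof}

\begin{lemma}
\label{lem:shrink}
Let $(X,U)$ take finitely many values in $\mathbb R^n\times\mathbb R^n$. Let $Y=\tau X+Z$, where $Z\sim\mathcal N(0,\tau I)$ is independent of $(X,U)$, and let $\tilde Y=Y-\tau U$. Then
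\begin{align}
\tfrac1n\big[I(X,U;Y)-I(X,U;\tilde Y)\big]\ge\tau\,\A\big[U(X-\E[X|Y])\big]-\tau\|U\|^2 .
\end{align}
\end{lemma}
\begin{IEEEproof}
By scaling, take $\tau=1$. Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $Y$, and let $\varphi$ be the density of $Z$. For all $y$ and $\tilde y$,
\[
\frac{p_{\tilde Y}(\tilde y)}{p_Y(y)}=\E\left[\frac{\varphi(\tilde y-X'+U')}{\varphi(y-X')}\,\middle|\,Y=y\right].
\]
The left side of the lemma equals $\frac1n\E\log(p_{\tilde Y}(\tilde Y)/p_Y(Y))$. By Jensen's inequality it is at least
\[
\tfrac12\|Y-X'\|^2-\tfrac12\|Y-X'+U'-U\|^2=\A[(U-U')(Y-X')]-\tfrac12\|U-U'\|^2 .
\]
Now $\A[U'(Y-X')]=\A[UZ]=0$, $\A[U(Y-X')]=\A[U(X-\E[X|Y])]$, and $\frac12\|U-U'\|^2\le\|U\|^2$.
\end{IEEEproof}

We now prove Theorem~\ref{thm:conv}. Fix a small $\xi\in(0,1)$ with $\xi<a$ and $\xi(\Gamma[R]+1)\le1/2$. Implied constants may depend on $\xi$ and on the population, but not on $n$ or the code, and $n$ is large throughout. Consider an $(n,q,\epsilon,\gamma)$ code. We may assume $\gamma\le\gamma_n+K\delta^2$.

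Let $X$ be the codeword, let $(Z_s)$ be an independent standard Brownian motion in $\mathbb R^n$, and put $Y_s=sX+Z_s$. The error criterion involves only the marginal channels, so we may take the output of user $j$ to be $Y_{t_j}/t_j$. Write $W^t=(W_j:t_j\le t)$. Let $J=\lceil\delta^{-3/2}\rceil$, $\omega=(b-a)/J$ and $u_\ell=a+\ell\omega$. \emph{Window} $\ell\in\{1,\dots,J\}$ consists of the users with gain in $(u_{\ell-1},u_\ell]$.

\subsubsection{Shrinking the codeword}
Define the martingale increments
\begin{align}
V_\ell=\E[X|W^{u_\ell},Y_\xi]-\E[X|W^{u_{\ell-1}},Y_\xi],\qquad\text{so that}\quad\sum_\ell\|V_\ell\|^2\le\gamma .
\end{align}
Apply Lemma~\ref{lem:weights} to each realization of $V_\ell$, with the listening sets of window $\ell$ and $\theta=2(1-\xi)\delta/u_{\ell-1}$. Call the resulting weight vector $\mu_\ell$, and put
\begin{align}
U_\ell=\delta^2V_\ell/\mu_\ell,\qquad\text{so that}\quad\|U_\ell\|\le\delta^2\|V_\ell\|/\xi .
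\end{align}
Let $T$ be the list of the integers $z_j$ from all windows, and let $\C=(Y_\xi,T)$. Then $T$ is a function of $(W,Y_\xi)$, $\mu_\ell$ is a function of $T$, and $U_\ell$ is a function of $(W^{u_\ell},\C)$.

The list $T$ has small entropy. By \eqref{eq:w2}, $\sum_j\E z_j=O(n/(q\delta))$. Comparison with the geometric law of ratio $1/q$ gives $H(z_j)\le\E z_j\log q+2/q$. Hence
\begin{align}
\label{eq:HT}
H(T)=O\big(n\log q/(q\delta)\big)=O(n\delta^4).
\end{align}

For a given $\ell$, put $\tilde X=X-U_\ell$ and $\tilde Y_s=Y_s-(s-\xi)U_\ell$ for $s\ge\xi$. We claim that every user $j$ of window $\ell$ can still decode from $\tilde Y_{t_j}$. Given $(W,Y_\xi)$, the restrictions of $\tilde Y_{t_j}$ and $Y_{t_j}$ to $S_j$ are Gaussian with covariance $(t_j-\xi)I$. Under the first law, their log-likelihood ratio is $\mathcal N(\varrho/2,\varrho)$, where
\begin{align}
\varrho=(t_j-\xi)\sum_{i\in S_j}U_{\ell,i}^2\le2(1-\xi^2)\Lambda
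\end{align}
by \eqref{eq:w1} and $t_j-\xi\le u_{\ell-1}$. Split according to whether this log-likelihood ratio exceeds $(1-\xi^2/2)\Lambda$. The original decoder, applied to $\tilde Y_{t_j}/t_j$, then errs with probability at most
\[
e^{-\xi^4\Lambda/16}+e^{(1-\xi^2/2)\Lambda}\epsilon\le q^{-2}.
\]
Fano's inequality gives
\begin{align}
\label{eq:fano}
H(W_j|Y_{t_j})=O(\delta^5)\ \text{ for all }j,\qquad H(W_j|\tilde Y_{t_j})=O(\delta^5)\ \text{ for $j$ in window }\ell .
\end{align}

\subsubsection{The excess power as an integrated deficit}
For $s\ge\xi$, let $\Sigma=\mathrm{Cov}(X|W^t,\C,Y_s)$ and define
\begin{align*}
f_t(s)&=\tfrac1nI(W;\C,Y_s|W^t),& m_t(s)&=\tfrac1n\E\tr\Sigma,\\
\Omega_t(s)&=\tfrac1n\E\tr\big[(\Sigma-m_t(s)I)^2\big],& D_t(s)&=2f_t(s)+\log(1-sm_t(s)).
\end{align*}
A tilde denotes the same quantity for $(\tilde X,\tilde Y)$. We abbreviate $f(t)=f_t(t)$, and likewise $m(t)$ and $D(t)$. Put $g_s(v)=v/(1+(s-\xi)v)$. Linear estimation gives $m_t(s)\le g_s(m_t(\xi))$, and $\xi m_t(\xi)\le1/2$. So $1-sm_t(s)$ is positive, and is bounded away from zero for $s\le b+1$. The same holds with tildes.

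Given $(W^t,\C)$, the increment $Y_s-Y_\xi$ is the output of a Gaussian channel with signal-to-noise ratio $s-\xi$ and a bounded input. For such a channel, the derivative of the mutual information in the signal-to-noise ratio is $\frac12\E\tr\Sigma$~\cite{GSV}, and that of $\E\tr\Sigma$ is $-\E\tr\Sigma^2$~\cite{PP,GWSV}. Therefore, with or without tildes,
\begin{align}
\label{eq:ode}
\partial_sf_t=\frac{m_t}2,\qquad\partial_sm_t=-m_t^2-\Omega_t,\qquad\partial_sD_t=\frac{s\,\Omega_t}{1-sm_t}\ge0 .
\end{align}
For $0\le s\le\xi$, define $f^\circ_t,m^\circ_t,D^\circ_t$ in the same way but without $\C$. The same formulas give $D_t^\circ(\xi)\ge D_t^\circ(0)=0$. Since $f_t(\xi)\ge f_t^\circ(\xi)$ and $m_t(\xi)\le m_t^\circ(\xi)$, we get for $t\ge\xi$
\begin{align}
\label{eq:Dpos}
D(t)\ge D_t(\xi)\ge\xi\big(m^\circ_t(\xi)-m_t(\xi)\big)\ge0 .
\end{align}

Let $\hat R(t)=\frac1n\sum_{j:\,t_j\le t}I(W_j;\C,Y_{t_j}|W_1,\dots,W_{j-1})$. By the chain rule, $f+\hat R$ is continuous, with derivative $m/2$ away from the points $t_j$. Thus $e^{2f+2\hat R}/t$ has derivative $-e^{2\hat R+D}/t^2$. By \eqref{eq:fano} and regularity, the increments of $\hat R$ equal those of $R$ up to $O(\delta^5)$. Also $D\le2f\le2R_n(b)$. With $\Psi(t)=e^{2f(t)+2R(t)}/t$, it follows that
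\begin{align}
\label{eq:chain}
\Psi(u)-\Psi(u')=\int_u^{u'}we^{D}\dd t+O(\delta^5),\qquad\xi\le u\le u'\le\infty .
\end{align}
By the second part of \eqref{eq:fano}, the same holds with tildes for $(u,u')=(u_{\ell-1},u_\ell)$.

The power constraint gives $f(\xi)\le\frac12\log(1+\xi\gamma)+H(T)/n$, so $\Psi(\xi)\le\gamma+1/\xi+O(\delta^4)$ by \eqref{eq:HT}. Also $\Psi(\infty)=0$ and $\int_\xi^\infty w=\Gamma[R]+1/\xi$. Hence
\begin{align}
\label{eq:excess}
K\delta^2\ge\gamma-\gamma_n\ge\int_\xi^\infty w\,(e^{D}-1)\dd t-O(\delta^4).
\end{align}
Since $U_\ell$ is a function of $(W^{u_\ell},\C)$, we have $\tilde\Psi(u_\ell)=\Psi(u_\ell)$. Subtract the two versions of \eqref{eq:chain} on each window, and use $e^{\tilde D}-1\ge\tilde D$. Together with \eqref{eq:Dpos} and \eqref{eq:excess}, this gives
\begin{align}
\label{eq:split}
\gamma-\gamma_n\ge\sum_{\ell=1}^J\left[\Psi(u_{\ell-1})-\tilde\Psi(u_{\ell-1})+\int_{u_{\ell-1}}^{u_\ell}w\tilde D\dd t\right]-o(\delta^2),
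\end{align}
where the tildes in term $\ell$ refer to $U_\ell$. The two parts of the bracket will be bounded in Steps 4 and 5.

\subsubsection{Consequences of near optimality}
Put $p(t)=P(t)/(1+\xi P(t))$, so that $g_s(p(t))=P(t)/(1+sP(t))$. By \eqref{eq:chain}, \eqref{eq:excess} and \eqref{eq:ident}, $e^{2f(t)}=\nu(t)+O(\delta^2)$ on $[a,b+1]$. By the definition of $D$, on this interval
\begin{align}
\label{eq:mD}
e^{D(t)}-1=t\,\nu(t)\big(P(t)/\nu(t)-m(t)\big)+O(\delta^2).
\end{align}
The function $m$ is nonincreasing and $P/\nu$ is Lipschitz. So \eqref{eq:mD} gives $D(u)=O(D(t)+t-u+\delta^2)$ for $a\le u\le t\le b+1$. Take $u=u_\ell$ and average over $t\in[u_\ell,u_\ell+\delta^{7/4}]$. These intervals are disjoint, and $\int_a^{b+1}D=O(\delta^2)$ by \eqref{eq:excess}. Hence
\begin{align}
\label{eq:eta}
\sum_{\ell=0}^J\eta_\ell=O(\delta^{1/4}),\qquad\text{where}\quad\eta_\ell=D(u_\ell)+\delta^2 .
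\end{align}
By \eqref{eq:ode} and \eqref{eq:Dpos}, $\int_\xi^{u_\ell}\Omega_{u_\ell}(s)\dd s\le D(u_\ell)/\xi$. The function $s\mapsto g_s(v)$ solves $y'=-y^2$. Gronwall's inequality, started from \eqref{eq:mD} at $s=u_\ell$, therefore gives
\begin{align}
\label{eq:rigid}
m_{u_\ell}(s)=g_s(p(u_\ell))+O(\eta_\ell),\qquad\xi\le s\le u_\ell .
\end{align}

Define the vectors
\[
\hat X_\ell=\E[X|W^{u_\ell},\C],\qquad V'_\ell=\hat X_\ell-\hat X_{\ell-1},\qquad v_\ell=\E\big[(X-\hat X_\ell)^2\,\big|\,T\big].
\]
Then $\A[v_\ell]=m_{u_\ell}(\xi)$ and $v_{\ell-1}-v_\ell=\E[(V'_\ell)^2|T]\ge0$. By orthogonality and \eqref{eq:Dpos},
\[
\big\|\hat X_\ell-\E[X|W^{u_\ell},Y_\xi]\big\|^2=m^\circ_{u_\ell}(\xi)-m_{u_\ell}(\xi)=O(\eta_\ell).
\]
Hence $\|V'_\ell-V_\ell\|^2=O(\eta_{\ell-1}+\eta_\ell)$. The errors below are expressed through
\[
\zeta_\ell=\|V_\ell\|\sqrt{\eta_{\ell-1}+\eta_\ell}+\eta_{\ell-1}+\eta_\ell,\qquad\chi_\ell=\omega+\eta_{\ell-1}+\eta_\ell .
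\]
Both are at least $\delta^2$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:errors}
\sum_\ell\zeta_\ell=O(\delta^{1/8}),\qquad\omega\sum_\ell\chi_\ell=O(\delta^{3/2}),\qquad\omega\sum_\ell\|V_\ell\|=O(\delta^{3/4}).
\end{align}

\subsubsection{The power saved by shrinking}
Let $u=u_{\ell-1}$, $\tau=u-\xi$, $p=p(u)$ and $\check X=\E[X|W^u,\C,Y_u]$. Consider the linear estimate $\bar X=\hat X_{\ell-1}+g_u(p)(Y_u-Y_\xi-\tau\hat X_{\ell-1})$, whose error is
\begin{align}
\label{eq:lin}
X-\bar X=\frac{X-\hat X_{\ell-1}-p\,(Z_u-Z_\xi)}{1+\tau p}.
\end{align}
By \eqref{eq:rigid}, both $\|X-\bar X\|^2$ and $\|X-\check X\|^2$ equal $g_u(p)+O(\eta_{\ell-1})$. Orthogonality gives $\|\bar X-\check X\|^2=O(\eta_{\ell-1})$.

The vector $U_\ell$ is a function of $(W^{u_\ell},\C)$ and is independent of $Z_u-Z_\xi$. So \eqref{eq:lin} gives $\A[U_\ell(X-\bar X)]=\A[U_\ell V'_\ell]/(1+\tau p)$. Apply Lemma~\ref{lem:shrink} conditionally on $(W^u,\C)$, and then replace $\check X$ by $\bar X$ and $V'_\ell$ by $V_\ell$. The result is
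\begin{align}
f(u)-\tilde f(u)\ge\frac{\tau\delta^2}{1+\tau p}\,\A[V_\ell^2/\mu_\ell]-O(\delta^2\zeta_\ell).
\end{align}
The right side is $O(\delta^2)$. Also $\Psi(u)=e^{2R(u)}\nu(u)/u+O(\delta^2)$ and $1+\tau p=\nu(u)/(1+\xi P(u))$. Since $\Psi-\tilde\Psi=\Psi\,(1-e^{-2(f-\tilde f)})$, we obtain
\[
\Psi(u)-\tilde\Psi(u)\ge2\delta^2\lambda(u)\,\A[V_\ell^2/\mu_\ell]-O(\delta^2\zeta_\ell),\qquad\lambda(t)=e^{2R(t)}\Big(1-\frac\xi t\Big)\big(1+\xi P(t)\big).
\]
We estimate $\A[V_\ell^2/\mu_\ell]$ in two ways. First, since $\mu_\ell$ is a function of $T$, replacing $V_\ell$ by $V'_\ell$ shows that it equals $\A[(v_{\ell-1}-v_\ell)/\mu_\ell]+O(\zeta_\ell)$. Second, by \eqref{eq:w2} it is at least $\delta\kappa(u)\A[\mu_\ell-\xi]$, where $\kappa(t)=2(1-\xi)/((1+\xi)t)$. Adding the two estimates,
\begin{align}
\label{eq:gain}
\Psi(u)-\tilde\Psi(u)\ge\delta^2\lambda(u)\,\A\left[\frac{v_{\ell-1}-v_\ell}{\mu_\ell}+\delta\kappa(u)(\mu_\ell-\xi)\right]-O(\delta^2\zeta_\ell).
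\end{align}

\subsubsection{The deficit that remains}
Let $\vartheta$ be a positive Lipschitz function on $[a,b]$ that does not depend on $n$, to be chosen in Step 6. Let
\[
\alpha(t)=(1+\xi P(t))^4\int_\xi^t\frac{s\dd s}{(1+sP(t))^3}.
\]
We claim that for $t\in(u_{\ell-1},u_\ell]$,
\begin{align}
\label{eq:curv}
\tilde D(t)\ge\alpha(t)\,\A\big[\min\{|v_\ell-p(t)|,\delta\vartheta(t)\}^2\big]-O\big(\delta\chi_\ell+\delta^2\|V_\ell\|\big).
\end{align}
We have $\tilde f_t(\xi)=f_t(\xi)$ and $\tilde m_t(\xi)=m_t(\xi)+O(\|U_\ell\|)$. So $\tilde D_t(\xi)\ge-O(\delta^2\|V_\ell\|)$ by \eqref{eq:Dpos}. It remains to bound
\begin{align}
\label{eq:incr}
\tilde D(t)-\tilde D_t(\xi)=\int_\xi^t\frac{s\,\tilde\Omega_t(s)}{1-s\tilde m_t(s)}\dd s .
\end{align}
If this is at least $\alpha(t)\delta^2\vartheta(t)^2$, the claim holds. So assume otherwise, which gives $\int_\xi^t\tilde\Omega_t=O(\delta^2)$.

Write $p=p(t)$, and let $y(s)$ be the diagonal of $\E[\tilde\Sigma|T]$ at time $s$, so that $\A[y(s)]=\tilde m_t(s)$. Conditioning further on $W^{u_\ell}$ makes $U_\ell$ known, so $y(\xi)\ge v_\ell$ coordinatewise. On the other hand, $\A[y(\xi)]\le m_{u_{\ell-1}}(\xi)+O(\delta^2)$. By \eqref{eq:rigid},
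\[
\A\big[|y(\xi)-v_\ell|\big]=O(\chi_\ell),\qquad\tilde m_t(\xi)=p+O(\chi_\ell).
\]
Then \eqref{eq:ode} and Gronwall's inequality give $\tilde m_t(s)=g_s(p)+O(\chi_\ell)$ for $\xi\le s\le t$.

Linear estimation of each coordinate, conditionally on $T$, gives $y(s)\le g_s(y(\xi))$. By concavity, $\A[g_s(y(\xi))]\le g_s(\tilde m_t(\xi))=\A[y(s)]+O(\chi_\ell)$. Hence $\A[|y(s)-g_s(y(\xi))|]=O(\chi_\ell)$. Since $g_s$ is $1$-Lipschitz, also $\A[|y(s)-g_s(v_\ell)|]=O(\chi_\ell)$.

Put $x=g_s'(p)\min\{|v_\ell-p|,\delta\vartheta(t)\}$, whose coordinates are $O(\delta)$. As $g_s$ is increasing with bounded second derivative on $[0,\infty)$, we have $|g_s(v_\ell)-g_s(p)|\ge x-O(\delta^2)$. Consequently $|y(s)-\tilde m_t(s)|\ge x-x'$ for some $x'\ge0$ with $\A[x']=O(\chi_\ell)$. Dropping the off-diagonal entries of $\tilde\Sigma$ and using Jensen's inequality,
\[
\tilde\Omega_t(s)\ge\A\big[(y(s)-\tilde m_t(s))^2\big]\ge\A[x^2-2xx']\ge\A[x^2]-O(\delta\chi_\ell).
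\]
Finally, $g_s'(p)=(1+\xi P(t))^2/(1+sP(t))^2$ and $1/(1-s\tilde m_t(s))=1+sP(t)+O(\chi_\ell)$. Substituting into \eqref{eq:incr} proves \eqref{eq:curv}.

\subsubsection{The cost of one symbol}
Fix a coordinate $i$ and a value of $T$. Put $x(t)=(v_{\ell,i}-p(t))/\delta$ on $(u_{\ell-1},u_\ell]$, and $x(a)=(v_{0,i}-p(a))/\delta$. This path rises with slope $|p'|/\delta$ and drops by $y_\ell=(v_{\ell-1,i}-v_{\ell,i})/\delta\ge0$ at $u_{\ell-1}$. Combining \eqref{eq:split}, \eqref{eq:gain}, \eqref{eq:curv} and \eqref{eq:errors} gives $\gamma-\gamma_n\ge\delta^2(\A[G]-o(1))$, where
\begin{align}
\label{eq:G}
G_i=\int_a^bw\alpha\min\{x^2,\vartheta^2\}\dd t+\delta\sum_\ell\lambda(u_{\ell-1})\left[\frac{y_\ell}{\mu_{\ell,i}}+\kappa(u_{\ell-1})(\mu_{\ell,i}-\xi)\right].
\end{align}
We bound $G_i$ from below for every such path and all weights $\mu_{\ell,i}\ge\xi$. Define positive Lipschitz functions $c$, $\bar y$ and $\vartheta$ on $[a,b]$ by
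\begin{align}
c=\frac{w\alpha}{|p'|},\qquad\frac c3\,\bar y^{5/2}=2\lambda\sqrt{(1-\sqrt\xi)\kappa},\qquad\vartheta^2=\frac5{12}\bar y^2 .
\end{align}
As $\xi\to0$, uniformly on $[a,b]$, we have $\alpha\to t^2/(2\nu^2)$, $|p'|\to2r\nu/t$, $\lambda\to t^2w$ and $\kappa\to2/t$. Hence
\begin{align}
\label{eq:limit}
\bar y\to2\nu h/t,\qquad w\alpha\vartheta^2\to\tfrac56wh^2 .
\end{align}
In particular, we may assume $\xi$ small enough that $c\vartheta^2\le\lambda/\sqrt\xi$.

Let $\Phi(t,x)=c(t)\int_0^x(\vartheta(t)^2-z^2)^+\dd z$. It is bounded, and Lipschitz in $t$ uniformly in $x$. Between drops, for almost every $t$,
\begin{align}
\label{eq:flow}
w\alpha\min\{x^2,\vartheta^2\}=w\alpha\vartheta^2-\delta\frac{\mathrm d}{\mathrm dt}\Phi(t,x(t))+O(\delta).
\end{align}
Over intervals of length $y$, the integral of $(\vartheta^2-z^2)^+$ is largest on the centered interval. There it equals $\vartheta^2y-y^3/12$ for $y\le2\vartheta$, and it is constant for larger $y$. The maximum of $\vartheta^2y^{1/2}-y^{5/2}/12$ is $\bar y^{5/2}/3$, attained at $y=\bar y$. So a drop of size $y$ lowers $\Phi$ by at most
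\begin{align}
\label{eq:drop}
\lambda\min\left\{\frac y{\sqrt\xi},\ 2\sqrt{(1-\sqrt\xi)\kappa y}\right\}\le\lambda\left[\frac y\mu+\kappa(\mu-\xi)\right]\qquad\text{for every }\mu\ge\xi .
\end{align}
To check the inequality, use the first term of the minimum when $\mu\le\sqrt\xi$. When $\mu>\sqrt\xi$, use $\mu-\xi\ge(1-\sqrt\xi)\mu$ and the arithmetic--geometric mean inequality.

Now integrate \eqref{eq:flow}. The total change of $\Phi$ between drops equals the sum of its decreases at the drops, up to $O(1)$. By \eqref{eq:drop}, the second term of \eqref{eq:G} is at least $\delta$ times that sum. Thus $G_i\ge\int_a^bw\alpha\vartheta^2-O(\delta)$, uniformly in $i$ and $T$. Let $n\to\infty$ and then $\xi\to0$. By \eqref{eq:limit}, this proves Theorem~\ref{thm:conv}. \hfill$\blacksquare$

\begin{remark}
\label{rem:adapt}
Theorem~\ref{thm:conv} also holds if a user chooses each position from the outputs it has already read, provided that its final listening set always belongs to a fixed list of at most $1/\epsilon$ sets of size at most $q$. Only Step 1 changes. Apply Lemma~\ref{lem:weights} to all listed sets. Comparison with the geometric law of ratio $\epsilon/q$ still gives $H(T)=O(n\delta^4)$. The log-likelihood ratio of what the user reads is a martingale with conditionally Gaussian increments, plus half of its total conditional variance. That variance is at most $2(1-\xi^2)\Lambda$, so the same tail bound applies.
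\end{remark}

\subsection{Achievability within a Sub-block}
We use the notation of the proof of Theorem~\ref{thm:ach}. Fix a sub-block $\beta$, and let $i$ and $i'$ range over its layers. All estimates are uniform in $\beta$ and $i$.

\subsubsection{Codebook generation}
Let $\pi_i$ solve \eqref{eq:sup} for the steps $\tilde\rho_i$, and generate the layers in increasing order. For each choice of the messages of the earlier layers, draw the codewords of layer $i$ independently and uniformly from the sphere of radius $\sqrt{q'\pi_i}$ in the orthogonal complement of the corresponding earlier codewords. This complement has dimension $d\ge q'-L$.

\subsubsection{Encoding and decoding}
The transmitter sends the sum of the selected codewords. They are orthogonal, so the energy is exactly $q'\Gamma[\tilde F_\beta]$. A user decodes the layers in increasing order, up to its own. At each stage it projects its observation onto the complement of the codewords already decoded, and it selects the codeword at the smallest angle to this projection.

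\subsubsection{Error analysis}
Consider layer $i$ at a user of gain at least $\tau_i$, with the correct earlier codewords supplied. Below, $h$ and $\nu$ are evaluated at $\tau_i$. Put
\[
\Lambda'=\Lambda+2\log q,\qquad N_i=1/\tau_i+\sum_{i'\ge i}\pi_{i'},\qquad c_i=\sqrt{\pi_i/N_i},\qquad\psi(c)=-\tfrac12\log(1-c^2).
\]
Then $\psi(c_i)=\tilde\rho_i$. By \eqref{eq:margin}, $c_i^2\le(2+o(1))\delta h$ and $c_i/\delta^{5/2}\to\infty$. Since $\tilde F_\beta=R+O(\delta)$, we also have $\tau_iN_i=\nu+O(\delta)$.

By Gaussian and chi-square tail bounds, the following two events both hold with probability at least $1-3e^{-\Lambda'}$:
\begin{itemize}
\item the noise component along the true codeword is at least $-\sqrt{2\Lambda'/\tau_i}$;
\item the projection has energy at most $q'N_i(1+O(\delta^{5/2}))$.
\end{itemize}
The later layers are orthogonal to the true codeword. So on these events, the cosine between the projection and the true codeword is at least a deterministic number
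\[
\underline c=c_i-(1+o(1))\sqrt{2\delta^5/\nu}>0 .
\]
By the convexity of $\psi$ and \eqref{eq:margin},
\begin{align}
\psi(\underline c)\ge\tilde\rho_i-\frac{c_i}{1-c_i^2}(c_i-\underline c)\ge\rho_i+\frac\xi2\,\delta^3\sqrt{h/\nu}.
\end{align}
Given the earlier codewords, each competing codeword is uniform on the sphere and independent of the projection. A cap of angular radius $\theta\le\pi/2$ in $\mathbb R^d$ has normalized area at most $\sin^{d-1}\theta$. The probability that some competitor reaches cosine $\underline c$ is therefore at most
\[
\exp\big\{q'\rho_i+O(1)-(q'-L-1)\psi(\underline c)\big\}\le e^{-\Lambda'},
\]
because $L\rho_i=O(1)$ and $q\delta^3/\Lambda'\to\infty$.

Each stage thus fails with probability at most $4e^{-\Lambda'}=4\epsilon/q^2$. The sub-block has $O(q)$ users and $O(q^{1/5})$ layers. So for large $n$, the expected sum of the error probabilities of all its users is at most $\epsilon$, and some codebook attains this bound. Choosing such a codebook in each sub-block completes the proof of Theorem~\ref{thm:ach}. \hfill$\blacksquare$

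\begin{thebibliography}{99}
\bibitem{CCG} T.-Y. Chen, X. Chen, and D. Guo, ``Many-broadcast channels: Definition and capacity in the degraded case,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014, arXiv:1405.0963.
\bibitem{TP} K. F. Trillingsgaard and P. Popovski, ``Downlink transmission of short packets: Framing and control information revisited,'' \emph{IEEE Trans. Commun.}, vol.~65, 2017, arXiv:1605.01829.
\bibitem{MCW} A. Mazumdar, V. Chandar, and G. W. Wornell, ``Update-efficiency and local repairability limits for capacity approaching codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, 2014.
\bibitem{NKLD} L. Natarajan, P. Krishnan, V. Lalitha, and H. Dau, ``Locally decodable index codes,'' arXiv:1910.08745, 2019.
\bibitem{GMAK} J.-M. Gorce, P. Mary, D. Anade, and J.-M. K\'elif, ``Fundamental limits of non-orthogonal multiple access (NOMA) for the massive Gaussian broadcast channel in finite block-length,'' \emph{Sensors}, vol.~21, 2021.
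\bibitem{Tan} V. Y. F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{TSSD} D. Tuninetti, P. Sheldon, B. Smida, and N. Devroye, ``On second order rate regions for the static scalar Gaussian broadcast channel,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~41, 2023.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{Pinsker} M. S. Pinsker, ``Bounds on the probability and of the number of correctable errors for nonblock codes,'' \emph{Probl. Peredachi Inf.}, vol.~3, 1967.
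\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\end{thebibliography}
\end{document}
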